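# Limits of Post-Penalization in Quantile Regression with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng (2019) shows that nuclear norm penalized quantile regression estimates the slope of a panel model with bounded interactive fixed effects at the rate $(N\wedge T)^{-1/2}$, up to a logarithm, uniformly in the quantile level. That paper conjectures that refitting without the penalty restores a faster rate. We disprove the uniform version of this conjecture. Our example is a location-scale model that meets Feng's assumptions, has only strong factors at each fixed level, and has a covariate that loads on the scale factor. In this model the proposed refit, with bounded fitted effects, is strictly slower than the penalized estimator it starts from. The global minimizer of the check loss with bounded effects and the true rank has uniform error of exact order $(N\wedge T)^{-1/2}$. No level-independent monotone penalty on its last singular value lowers that order. In the one-factor case with $N\asymp T$ and errors of tail index $\kappa\in(1,2)$, the global minimizer without an entrywise bound has uniform error of order $N^{-(1-1/\kappa)}$, with a Fréchet limit. The main tool is an identity between the slope error integrated over quantile levels and the change in overfitting across those levels.

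## 1 Introduction

Quantile regression with interactive fixed effects lets both the slope and the number of factors vary with the quantile level. Feng (2019) estimates such a model by penalizing the check loss with the nuclear norm and obtains an error bound that is uniform in the level. For the slope, the bound is of order $(N\wedge T)^{-1/2}$ up to a logarithm, far from the parametric order $(NT)^{-1/2}$. Sections 4.2 and 6 of that paper attribute the gap to the penalty. They conjecture that it can be closed by estimating the rank and then iterating on the unpenalized problem.

This paper shows that, uniformly in the level, removing the penalty can fail to improve the rate and can make it worse. To see the difficulty, consider the location-scale model
$$Y_{it}=X_{it}\beta_0+\Lambda_i'F_t+a_ib_t\epsilon_{it},$$
where $\epsilon_{it}$ has median zero and quantile function $q$. At level $u$ the interactive effect is $\Lambda_i'F_t+q(u)a_ib_t$. The scale factor is absent at the median and strong at every other fixed level. In between it takes every intermediate strength, so a uniform statement must cover weak factors.

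This feature is not special to the example. Under Feng's Lipschitz condition the singular values of the effects are continuous in $u$. Weak factors therefore appear on any interval over which the number of strong factors changes.

We obtain three results when the covariate loads on $a_ib_t$, under Assumption 1 below.

1. The global minimizer of the check loss over matrices with bounded entries and the true rank has uniform slope error of exact order $(N\wedge T)^{-1/2}$. The lower bound survives any level-independent monotone penalty on the last singular value, and any rule for dropping the last factor.
2. Refitting with Feng's rank estimator, keeping the effects bounded, is strictly slower than not refitting.
3. With one factor, $N\asymp T$, no entrywise bound and tail index in $(1,2)$, the global minimizer is polynomially slower than the penalized estimator. We find its limit law.

These are lower bounds for estimators, not minimax bounds. They do not contradict the conjecture at a single fixed level.

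The paper relates first to work on post-penalization. Moon and Weidner (2018) show that iterating from a nuclear norm estimator restores the usual rate in mean regression with strong factors. Yao (2026) and Zeleneev and Zhang (2026) extend this to smooth nonlinear criteria, and Wang, Su and Zhang (2022) debias low-rank quantile regression by sample splitting. Rank-constrained quantile estimators are studied at a fixed level by Ando and Bai (2020), Chen, Dolado and Gonzalo (2021) and Liu (2026). We know of no earlier lower bound on their slope error uniformly in the level.

The closest work is on weak factors. Armstrong, Weidner and Zeleneev (2023) show that weak factors can badly bias the least squares slope; see also Onatski (2012) and Zhu (2019). There the weakness comes from a drifting sequence of models, whereas here the quantile index supplies it. The mechanism behind our first result also differs. When $N$ is much larger than $T$, the check loss gains more from spending a factor on one period's noise than from adjusting a real factor. With squared loss and homoskedastic errors, these two gains agree to first order.

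Our second result is a version, along the quantile process, of the post-selection effect described by Leeb and Pötscher (2005). The third parallels the localization of singular vectors on the largest entries of heavy-tailed matrices (Auffinger, Ben Arous and Péché, 2009).

Section 2 defines the model and the estimators. Section 3 explains the proof strategy, Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

### Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear, entrywise $\ell_1$ and maximum norms. The $k$-th largest singular value is $\sigma_k$, the entrywise product is $\circ$, and a bar denotes the average of the entries. Let $\boldsymbol\rho_u(A)=\sum_{i,t}A_{it}(u-\mathbb 1\{A_{it}\le0\})$, and set
$$n=N+T,\qquad h=\sqrt{n/(NT)}\asymp(N\wedge T)^{-1/2}.$$
Positive constants $c,C$ may change between occurrences and do not depend on $N$ or $T$. The abbreviation w.p.a.1 means with probability approaching one.

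## 2 The Model and the Estimators

We observe the $N\times T$ matrices
$$Y=X\beta_0+L^\circ+\Sigma\circ\epsilon,\qquad X=m\Sigma+\xi, \tag{2.1}$$
where $m>0$ is fixed, and $L^\circ=\Lambda F'$ and $\Sigma=ab'$ are deterministic and unknown.

**Assumption 1.** There is a constant $C_0$ such that:

i) The entries of $a$ and $b$ lie in $[1/C_0,C_0]$, and $\bar a=\bar b=1$.

ii) $\Lambda$ and $F$ have a fixed number $r\ge0$ of columns, each summing to zero, and entries bounded by $C_0$. The eigenvalues of $\Lambda'\Lambda/N$ and $F'F/T$ are at least $1/C_0$.

iii) The $\xi_{it}$ are independent and bounded by $C_0$, with mean zero and variance $\Sigma_{it}$.

iv) The $\epsilon_{it}$ are i.i.d., independent of $\xi$, and have median zero. Their density $f$ is fixed, positive, Lipschitz and maximal at zero.

v) $N,T\to\infty$ and $\log n=O(\log(N\wedge T))$.

Normal and Student errors satisfy iv), and no moments are required. Let $q$ be the quantile function of $\epsilon_{it}$ and write $f_u=f(q(u))$. Fix a compact interval $\mathcal U\subset(0,1)$ with $1/2$ in its interior. The conditional $u$-quantile of $Y$ is $X\beta_0+L_0(u)$, where
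$$L_0(u)=L^\circ+q(u)\Sigma .$$
This matrix has rank $r$ at the median and rank $r+1$ elsewhere. At each fixed $u$ its nonzero singular values are of order $\sqrt{NT}$. Model (2.1) is a case of Example 2 in Feng (2019).

Fix a compact interval $\mathcal B$ with $\beta_0$ in its interior, and a constant
$$\alpha\ge\sup_{u\in\mathcal U}\|L_0(u)\|_\infty+\|\Sigma\|_\infty/f(0)+1 .$$
Let $(\hat\beta(u),\hat L(u))$ be Feng's penalized estimator, with entrywise bound $\alpha$ and the penalty level $\lambda\asymp\sqrt n/(NT)$ of Lemma 1 in that paper. It is our benchmark, and in this model the logarithm in its error bound can be dropped.

**Proposition 1.** *Under Assumption 1, model (2.1) satisfies Assumptions 1–5 of Feng (2019), and w.p.a.1*
$$\sup_{u\in\mathcal U}\Big(|\hat\beta(u)-\beta_0|+\|\hat L(u)-L_0(u)\|_F/\sqrt{NT}\Big)\le Ch .$$

*Proof.* See Appendix A.1.

We compare this estimator with a class that knows $r$ and leaves the $r$ location factors unpenalized. Call $(\beta,L)$ *feasible* if $\beta\in\mathcal B$, $\operatorname{rank}L\le r+1$ and $\|L\|_\infty\le\alpha$. Call $\pi:[0,\infty)\to[0,\infty]$ a *monotone penalty* if it is nondecreasing and lower semicontinuous with $\pi(0)=0$. It may depend on the data but not on $u$. Define
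$$(\hat\beta_\pi(u),\hat L_\pi(u))\in\arg\min_{(\beta,L)\text{ feasible}}\ \boldsymbol\rho_u(Y-X\beta-L)+\pi(\sigma_{r+1}(L)). \tag{2.2}$$

**Remark 1.** The choice $\pi=0$ gives the unpenalized estimator with $r+1$ factors, denoted $\hat\beta_{[r+1]}$. Setting $\pi(s)=\infty$ for $s>0$ gives the one with $r$ factors, denoted $\hat\beta_{[r]}$. A finite jump at zero gives selection by an information criterion. The class also contains folded concave penalties applied to the last singular value.

## 3 Preview of the Main Results and Proof Strategy

The central claim is that every estimator in (2.2) has slope error at least $ch$ somewhere within $Ch$ of the median. The problem is nonconvex and its solution may concentrate on a few rows or columns, so we avoid solving it.

For a pair $(\beta,L)$ and a level $u$, write
$$\Delta=\beta-\beta_0,\qquad D=X\Delta+L-L_0(u).$$
Thus $D$ is the error in the fitted quantiles. With $V(u)=\Sigma\circ\epsilon-q(u)\Sigma$, define the *gain* over the truth and the score matrix by
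$$\Gamma_u(D)=\boldsymbol\rho_u(V(u))-\boldsymbol\rho_u(V(u)-D),\qquad Z_{it}(u)=u-\mathbb 1\{\epsilon_{it}\le q(u)\}.$$
Let $G_\pi(u)$ be the maximum of $\Gamma_u(D)-\pi(\sigma_{r+1}(L))$ over feasible pairs, and write $G(u)$ when $\pi=0$. Assumption 1 is maintained throughout. All $o(\cdot)$ terms hold w.p.a.1, uniformly in the level and in the pairs considered.

### 3.1 Step 1: From the slope to the average fit

The first-order condition for the slope ties its error to $\bar D$.

**Lemma 1.** *Let $d$ be a sequence with $h\le d\to0$. Consider pairs with $\operatorname{rank}L\le r+1$ and $\|D\|_F\le C\sqrt{NT}\,d$ in which $\beta$ minimizes the check loss over $\mathcal B$ given $L$. Then*
$$\Delta=-m\bar D+o(d). \tag{3.1}$$
*If also $|q(u)|\le Cd$, then*
$$\Big|\Delta-\frac{m}{1+m^2}\,q(u)\Big|\le\frac{\sigma_{r+1}(L)}{\sqrt{NT}}+o(d). \tag{3.2}$$

*Proof.* See Appendix A.2.

Inequality (3.2) is the omitted variable formula. It is informative only when the last fitted factor is small.

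### 3.2 Step 2: From the average fit to the gain

The check loss is affine in $u$. Bassett and Koenker (1982) used this to show that regression quantiles are monotone at the mean of the design. The argument needs no convexity, and it yields an identity for the gain.

**Lemma 2.** *Let $D_\pi(u)$ be the error of any solution of (2.2). Then $q(u)+\bar D_\pi(u)$ is nondecreasing in $u$, and for $u_1<u_2$,*
$$G_\pi(u_2)-G_\pi(u_1)=NT\int_{u_1}^{u_2}\bar D_\pi(u)\,du-\int_{u_1}^{u_2}q'(u)\langle Z(u),\Sigma\rangle\,du. \tag{3.3}$$

*Proof.* See Appendix A.2.

On intervals of length $O(h)$ the last term is $o(n)$. By (3.1), the integrated slope error over such an interval at the median is then, to first order, $m/(NT)$ times the fall in $G_\pi$. A fall of order $n$ forces an error of order $n/(NTh)=h$.

### 3.3 Step 3: The gain is larger at the median

Away from the median, all $r+1$ fitted factors must stay close to real ones. At the median, one of them is free to fit noise.

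**Lemma 3.** *There is a deterministic function $G^*$ with $|G^*(u)-G^*(u')|\le Cn|u-u'|$ such that the following hold w.p.a.1.*

*i) For all $\Theta$ above a fixed constant and all $|u-1/2|\ge\Theta h$,*
$$|G(u)-G^*(u)|\le Cn/\Theta+o(n).$$

*ii) Some feasible pair $(\beta_0,L^*)$ satisfies $\sigma_{r+1}(L^*)\le C\sqrt n$ and*
$$\Gamma_{1/2}(L^*-L^\circ)\ge G^*(1/2)+cn .$$

*Proof.* See Appendix A.2.

When $N\asymp T$, we build the free factor from singular vectors of the score matrix. When $N/T$ is large, it fits a single period. That choice gains enough because iv) in Assumption 1 implies
$$g:=\tfrac12\,\mathbb E\big[|\epsilon_{it}|\wedge f(0)^{-1}\big]>\frac1{8f(0)}. \tag{3.4}$$
Indeed, $\mathbb P(|\epsilon_{it}|>z)$ is at least $1-2f(0)z$ and is positive for every $z$.

## 4 Main Results and Their Consequences

**Theorem 1.** *Under Assumption 1 there are constants $c,C$ such that the following hold w.p.a.1, for every choice of minimizers.*

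*i) For every monotone penalty $\pi$ there is a level $u\in(1/2,1/2+Ch]$ at which*
$$\hat\beta_\pi(u)-\beta_0\ge ch\qquad\text{and}\qquad\hat\beta_{[r]}(u)-\beta_0\ge ch .$$

*ii) $\sup_{u\in\mathcal U}|\hat\beta_{[r+1]}(u)-\beta_0|\le Ch$.*

*Moreover, for every sequence $\Theta\to\infty$, the supremum in ii) restricted to $|u-1/2|\ge\Theta h$ is $o_p(h)$.*

*Proof.* See Appendix A.3.

Removing the penalty thus gives an error of smaller order than $h$ away from the median, but it leaves the uniform rate unchanged. The two inequalities in i) hold at the same level, so taking $\pi=0$ gives the following.

**Corollary 1.** *Under Assumption 1, let $k(u)\in\{r,r+1\}$ be any rule for the number of factors, possibly using the data and the true parameters. Then w.p.a.1*
$$\sup_{u\in\mathcal U}|\hat\beta_{[k(u)]}(u)-\beta_0|\ge ch .$$
*In particular, a uniform confidence band of width $o_p(h)$ around this estimator has coverage tending to zero.*

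### 4.1 The proposed two-step procedure

Feng's rank estimator is $\hat r(u)=\#\{k:\sigma_k(\hat L(u))\ge\sqrt{NT}\,d\}$. In the present model its threshold is required to satisfy
$$d\to0,\qquad d/(h\sqrt{\log n})\to\infty. \tag{4.1}$$
A *refit* starts from $\hat\beta(u)$ and a best rank-$\hat r(u)$ approximation of $\hat L(u)$. It returns a pair $(\check\beta(u),\check L(u))$ such that:

- $\operatorname{rank}\check L(u)\le\hat r(u)$ and $\|\check L(u)\|_\infty\le\alpha$;
- the check loss is no larger than at the start;
- $\check\beta(u)$ minimizes the check loss over $\mathcal B$ given $\check L(u)$.

This covers any positive number of rounds of the alternating algorithm in Section 5.3 of Feng (2019), provided its output stays in the parameter space.

**Theorem 2.** *Under Assumption 1 and (4.1), w.p.a.1 every refit satisfies*
$$\sup_{u\in\mathcal U}|\check\beta(u)-\beta_0|\ge cd .$$
*Hence the ratio of its uniform error to that of $\hat\beta$ diverges in probability.*

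*Proof.* See Appendix A.3.

### 4.2 Heavy tails

The unpenalized problem (5.1) in Feng (2019) has no entrywise bound. For $r=0$, let $\tilde\beta(u)$ be the slope of a global minimizer of $\boldsymbol\rho_u(Y-X\beta-L)$ over $\beta\in\mathcal B$ and all $L$ of rank at most one.

**Theorem 3.** *Let Assumption 1 hold with $r=0$ and $N\asymp T$. Suppose $z^\kappa\,\mathbb P(|\epsilon_{it}|>z)\to c_\epsilon\in(0,\infty)$ as $z\to\infty$, for some $\kappa\in(1,2)$. Then*
$$\sup_{u\in\mathcal U}|\tilde\beta(u)-\beta_0|=(1+o_p(1))\,m\sqrt{\frac{\|\Sigma\circ\epsilon\|_\infty}{(1+m^2)f(0)NT}} . \tag{4.2}$$
*Consequently, for every $x>0$,*
$$\mathbb P\Big(\sup_{u\in\mathcal U}|\tilde\beta(u)-\beta_0|\le x\,s_{NT}\Big)\to\exp(-x^{-2\kappa}),$$
*where*
$$s_{NT}=\frac{m\big(c_\epsilon\sum_{i,t}\Sigma_{it}^\kappa\big)^{1/(2\kappa)}}{\sqrt{(1+m^2)f(0)NT}}\asymp N^{-(1-1/\kappa)} .$$

*Proof.* See Appendix A.4.

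Near the median, fitting the single largest error reduces the loss more than fitting the scale factor does. The exponent $1-1/\kappa$ is below $1/2$ and tends to zero as $\kappa\downarrow1$. By Proposition 1, the penalized estimator keeps the rate $N^{-1/2}$ for every $\kappa$. By Theorem 1, so does the unpenalized estimator with an entrywise bound. That bound therefore affects the rate and is more than a proof device.

## 5 Concluding Remarks

In the location-scale model (2.1), Feng's uniform slope rate is not improved by removing the penalty, even when the rank is known and the nonconvex problem is solved exactly. The proposed two-step procedure loses that rate. The loss from the vanishing factor is confined to a short range of levels, which suggests using neighboring levels or a correction designed for weak factors.

Theorems 1 and 3 concern global minimizers with at most $r+1$ factors. We do not treat larger ranks, or local minimizers other than the refits of Theorem 2.

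## Appendix A: Proofs

### A.1 Uniform expansions and proof of Proposition 1

Let $\langle A,B\rangle_w=\sum A_{it}B_{it}/\Sigma_{it}$, with norm $\|\cdot\|_w$. Except in Appendix A.4 we condition on $\xi$, on the event
$$\|\xi\|\le C\sqrt n,\qquad\|\xi\|_w^2=NT(1+o(1)),\qquad\bar\xi=o(1),$$
which holds w.p.a.1. Note that $h(\log n)^k\to0$ for every $k$. All bounds below also hold on a slightly larger interval than $\mathcal U$.

Uniformity in $u$ comes from union bounds over a grid of mesh $n^{-C}$. W.p.a.1 no grid interval contains two of the uniform variables $q^{-1}(\epsilon_{it})$. So at most one indicator in $Z(u)$ changes within an interval. The remaining dependence on $u$ is Lipschitz with a polynomial constant. Lemma C.1 of Feng (2019) and Hoeffding's inequality give, respectively, w.p.a.1,
$$\sup_u\|Z(u)\|\le C\sqrt n,\qquad\sup_u\big(|\langle Z(u),\Sigma\rangle|+|\langle Z(u),\xi\rangle|\big)\le C\sqrt{NT\log n}. \tag{A.1}$$

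By the identity of Knight (1998), $\Gamma_u(D)=\langle Z(u),D\rangle-R_u(D)$, where
$$R_u(D)=\sum_{i,t}\int_0^{D_{it}}\big(\mathbb 1\{V_{it}(u)\le z\}-\mathbb 1\{V_{it}(u)\le0\}\big)\,dz .$$
Each summand lies in $[0,|D_{it}|]$ and does not increase when $D_{it}$ moves toward zero. Its mean $\phi_{it}(D_{it})$ satisfies
$$c(z^2\wedge|z|)\le\phi_{it}(z)\le Cz^2,\qquad\phi_{it}(z)=\frac{f_uz^2}{2\Sigma_{it}}+O(|z|^3). \tag{A.2}$$

The error of a pair has the form $D=\Delta\xi+M$, with $M=m\Delta\Sigma+L-L_0(u)$. For a fixed large $C$, let $\mathcal D$ be the set of matrices $\Delta\xi+M$ with
$$\|M\|_*\le C(\|M\|_F+\sqrt{NT}|\Delta|),\qquad|\Delta|+\|M\|_F\le n^4 .$$
Let $\mathcal D_0\subset\mathcal D$ consist of those with $\operatorname{rank}M\le2r+2$. For any polynomially small mesh, $\mathcal D_0$ has a net of cardinality at most $\exp(Cn\log n)$. Let $[D]$ be $D$ with its entries clipped to $[-\tau,\tau]$, where $\tau=(\log n)^{-2}$.

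**Lemma A.1.** *W.p.a.1, for all $u$ and all $D\in\mathcal D$:*

*i) $NT\Delta^2+\|M\|_F^2\le C\|D\|_F^2$.*

*ii) $\Gamma_u(D)\ge-Cn-C\|D\|_F^2$. If $\|D\|_\infty=O(1)$, then also $\Gamma_u(D)\le Cn-c\|D\|_F^2$.*

*iii) If $D\in\mathcal D_0$ and $\|D\|_F^2=O(n)$, then $R_u([D])=\frac{f_u}2\|[D]\|_w^2+o(n)$.*

*Proof.* i) We have $\|\xi\|_F^2\asymp NT$. The cross term in $\|D\|_F^2$ is negligible because
$$|\Delta\langle\xi,M\rangle|\le C\sqrt n\,|\Delta|\,\|M\|_*\le Ch\,(NT\Delta^2+\|M\|_F^2).$$

ii) By Hoeffding's inequality, $\Gamma_u-\mathbb E\Gamma_u$ has sub-Gaussian increments in the Frobenius norm. We use Talagrand's comparison bound (Vershynin, 2018, Theorems 8.5.5 and 8.6.1). It says that the oscillation of such a process on a set is at most $C(\text{Gaussian width}+s\cdot\text{diameter})$ with probability at least $1-2e^{-s^2}$.

By i), the set $\{D\in\mathcal D:\|D\|_F\le\varrho\}$ has Gaussian width at most $C\sqrt n\varrho$. Take $s=\sqrt n$ and a union bound over the grid and dyadic $\varrho\ge\sqrt n$. This gives
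$$|\Gamma_u(D)-\mathbb E\Gamma_u(D)|\le C\sqrt n\,(\|D\|_F+\sqrt n).$$
Now apply (A.2).

iii) By (A.2), the mean of $R_u([D])$ is $\frac{f_u}2\|[D]\|_w^2+O(\tau n)$. Its summands lie in $[0,\tau]$, so its variance is $O(\tau n)$. Bernstein's inequality on the net bounds the deviation by $Cn(\sqrt{\tau\log n}+\tau\log n)=o(n)$. ∎

**Proof of Proposition 1.** Feng's Assumptions 1–3, 4 i) and 5 follow from independence, boundedness, and the positivity and continuity of $f$.

Elements $(\Delta,\Delta_L)$ of Feng's cone satisfy $\|\Delta_L\|_*\le C(\|\Delta_L\|_F+\sqrt{NT}|\Delta|)$. The same inequality then holds for $M=\Delta_L+m\Delta\Sigma$. Lemma A.1 i), which is homogeneous, gives $\|X\Delta\|_F^2+\|\Delta_L\|_F^2\le C\|X\Delta+\Delta_L\|_F^2$. This is Assumption 4 ii).

By Feng's Lemma 1 and Theorem 1, w.p.a.1 the estimation error lies in the cone and $|\Delta|\le1$, for all $u$. Optimality gives
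$$\Gamma_u(D)\ge-\lambda NT\|\Delta_L\|_*\ge-C\sqrt n\|D\|_F .$$
Lemma A.1 ii) yields $\|D\|_F^2\le Cn$, and part i) finishes the proof. ∎

### A.2 Proofs of the lemmas in Section 3

We use a standard consequence of the Schur complement. Let $A$ have rank $k$ and let $\|B-A\|\le\sigma_k(A)/2$. Partition $B$ according to the column and row spaces of $A$ and their orthogonal complements. Then $B$ has rank $k$ if and only if $B_{22}=B_{21}B_{11}^{-1}B_{12}$, and in that case
$$\|B_{22}\|_F\le2\|B-A\|_F^2/\sigma_k(A). \tag{A.3}$$

**Proof of Lemma 1.** Lemma A.1 i) gives $|\Delta|\le Cd$ and $\|M\|_F\le C\sqrt{NT}d$, so $\beta$ is interior to $\mathcal B$. Consider
$$\frac{\Gamma_u(D+xX)-\Gamma_u(D)}x=\sum_{i,t}X_{it}\int_0^1\big(u-\mathbb 1\{V_{it}(u)\le D_{it}+sxX_{it}\}\big)\,ds .$$
By optimality, this is nonpositive at $x=n^{-2}$ and nonnegative at $x=-n^{-2}$.

Subtract $\langle X,Z(u)\rangle$, which is $o(NTd)$ by (A.1). For fixed $D$, the remainder is a sum of bounded independent terms. Its mean is $-f_u\langle X,D\rangle_w+O(\|D\|_F^2+1)$ and its variance is $O(\|D\|_1+1)=O(NTd)$. Bernstein's inequality on the net bounds its deviation by
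$$C\sqrt{NTd\,n\log n}+Cn\log n=o(NTd).$$
Hence $\langle X,D\rangle_w=o(NTd)$. On the other hand,
$$\langle X,D\rangle_w=mNT\bar D+\Delta\|\xi\|_w^2+\langle\xi,M\rangle_w .$$
The last term is $O(\sqrt n\|M\|_F)=o(NTd)$, since entrywise division by $\Sigma$ preserves rank. This proves (3.1).

Substituting $\bar D=m\Delta+\bar L-q(u)+o(d)$ gives
$$\Delta=\frac m{1+m^2}\,(q(u)-\bar L)+o(d).$$
If $|q(u)|\le Cd$, then $L$ and its best rank-$r$ approximation $L_r$ are within $C\sqrt{NT}d$ of $L^\circ$ in Frobenius norm. The vectors of ones are orthogonal to the column and row spaces of $L^\circ$, so (A.3) gives $|\bar L_r|\le Cd^2$. (For $r=0$, $L_r=0$.) Also $|\bar L-\bar L_r|\le\sigma_{r+1}(L)/\sqrt{NT}$. This proves (3.2). ∎

**Proof of Lemma 2.** Let $v(u)$ be the minimum in (2.2). For each pair with finite penalty, the objective is affine in $u$ with slope $\sum_{i,t}(Y-X\beta-L)_{it}$. So $v$ is concave, and
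$$\sum_{i,t}V_{it}(u)-NT\bar D_\pi(u)=\sum_{i,t}\Sigma_{it}\epsilon_{it}-NT\big(q(u)+\bar D_\pi(u)\big)$$
is a supergradient at $u$. This proves monotonicity.

The function $u\mapsto\boldsymbol\rho_u(V(u))$ is Lipschitz. Almost everywhere its derivative is $\sum V_{it}(u)-q'(u)\langle Z(u),\Sigma\rangle$. Since $G_\pi(u)=\boldsymbol\rho_u(V(u))-v(u)$, integration gives (3.3). ∎

**Proof of Lemma 3.** The map $A\mapsto\tilde A=(A_{it}/\sqrt{\Sigma_{it}})$ preserves rank and turns $\|\cdot\|_w$ into the Frobenius norm. Put $W_{it}(u)=\sqrt{\Sigma_{it}}Z_{it}(u)$, so that $\langle Z,A\rangle=\langle W,\tilde A\rangle$.

By Assumption 1 ii), $\tilde L^\circ$ and $\tilde\Sigma$ have orthogonal column spaces and orthogonal row spaces. Hence
$$\sigma_{r+1}(\tilde L_0(u))\ge c\,\Theta\sqrt n\qquad\text{when }|u-1/2|\ge\Theta h. \tag{A.4}$$

*The function $G^*$.* Let $\Pi_1$ and $\Pi_2$ project onto the column and row spaces of $\tilde L^\circ+\tilde\Sigma$. Their entries are $O(1/N)$ and $O(1/T)$. Define the tangent space $\mathcal T=\{A:(I-\Pi_1)\tilde A(I-\Pi_2)=0\}$, and define $E=E(u)\in\mathcal T$ by
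$$f_u\tilde E=\Pi_1W+W\Pi_2-\Pi_1W\Pi_2 .$$
Then $\langle Z,A\rangle=f_u\langle E,A\rangle_w$ for all $A\in\mathcal T$.

Hoeffding's inequality gives $\|E\|_\infty\le Ch\sqrt{\log n}$ and $\|\Pi_1W\Pi_2\|_F^2=O(\log n)$. The quantities $\|W\Pi_2\|_F^2$ and $\|\Pi_1W\|_F^2$ are sums of independent sub-exponential variables, over rows and over columns respectively. They are therefore within $o(n)$ of their means, uniformly in $u$. These means add up to $u(1-u)\nu_1$, for a number $\nu_1=O(n)$ not depending on $u$. Thus
$$\frac{f_u}2\|E\|_w^2=G^*(u)+o(n),\qquad G^*(u):=\frac{u(1-u)\,\nu_1}{2f_u}.$$
The directions of $\tilde\Sigma$ contribute
$$\nu=N\overline{b^2}+T\overline{a^2}$$
to $\nu_1$, where powers are entrywise. The directions of $\tilde L^\circ$ contribute $\nu_1-\nu$.

*Upper bound in i).* The truth is feasible, so a maximizer has nonnegative gain. Lemma A.1 gives $\|D\|_F^2\le Cn$, $|\Delta|\le Ch$ and $\|L-L_0(u)\|_F^2\le Cn$. Since $\Sigma\in\mathcal T$, (A.3) and (A.4) let us write
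$$D=\Delta\xi+D_1+D_2,\qquad D_1\in\mathcal T,\qquad\|D_2\|_F\le C\sqrt n/\Theta,$$
with $D_2$ of bounded rank. By (A.1) and $|\langle E,\xi\rangle_w|\le Cn$,
$$\langle Z,D\rangle\le f_u\langle E,D\rangle_w+Cn/\Theta+o(n).$$
Also $|\langle E,D-[D]\rangle_w|\le C\|E\|_\infty\|D\|_F^2/\tau=o(n)$. Since $R_u(D)\ge R_u([D])$, Lemma A.1 iii) gives
$$\Gamma_u(D)\le f_u\langle E,[D]\rangle_w-\frac{f_u}2\|[D]\|_w^2+\frac{Cn}\Theta+o(n).$$
The first two terms sum to at most $\frac{f_u}2\|E\|_w^2$.

*Lower bound in i).* Add to $\tilde L_0(u)+\tilde E$ the block $B_{21}B_{11}^{-1}B_{12}$ that makes its rank $r+1$. This block has Frobenius norm at most $C\sqrt n/\Theta$. Its entries are at most
$$C\sqrt{NT}\,\|E\|_\infty^2/(\Theta\sqrt n)\le Ch\log n .$$
With $\beta=\beta_0$ the resulting pair is feasible, and its error satisfies $D=[D]$. By (A.1) and Lemma A.1 iii), its gain is at least $G^*(u)-Cn/\Theta-o(n)$.

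*Part ii).* Set $u=1/2$. Apply the last construction to $L^\circ$ and its own tangent space, with $1/h$ in place of $\Theta$. This gives a matrix $L^\circ+D'$ of rank $r$ with
$$\|D'\|_\infty\le Ch\log n,\qquad\Gamma_{1/2}(D')\ge G^*(1/2)-\frac\nu{8f(0)}-o(n).$$
Here $\|D'\|_F\le C\sqrt n$, and $D'$ is within $o(\sqrt n)$ of the tangent space at $L^\circ$. For $r=0$ take $D'=0$.

It suffices to find a rank-one $B$, with $\|B\|_F\le C\sqrt n$ and $\|B\|_\infty\le\|\Sigma\|_\infty/f(0)$, such that
$$\Gamma_{1/2}(D'+B)-\Gamma_{1/2}(D')\ge\frac\nu{8f(0)}+cn. \tag{A.5}$$
Then $L^*=L^\circ+D'+B$ is feasible, and $\sigma_{r+1}(L^*)\le\|B\|$. By transposition we may assume $N\ge T$. Let $\delta>0$ be a small constant.

*Case $T\le\delta N$.* Choose $t$ maximizing $b_t$, so that $b_t\ge\overline{b^2}\ge1$. Let $B$ vanish outside column $t$. In that column, let $B_{it}/\Sigma_{it}$ be $\epsilon_{it}$ clipped at $\pm1/f(0)$. The left side of (A.5) equals
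$$\frac12\sum_i|B_{it}|+O(N\|D'\|_\infty)=Nb_t\,g+o(n).$$
By (3.4), this exceeds $\nu/(8f(0))$ by at least $cN-CT-o(n)$. This proves (A.5) when $\delta$ is small enough.

*Case $T>\delta N$.* The entries of $2W$ are independent random signs multiplied by $\sqrt{a_ib_t}$. Let $s_j$ be the eigenvalues of $4WW'$. Then $\sum s_j=NT$, and $s_j\le Cn$ by (A.1). The usual count of closed walks (Bai and Silverstein, 2010, Chapter 3) gives
$$\sum_js_j^3=NT\big(N^2\overline{b^3}+T^2\overline{a^3}+3NT\,\overline{a^2}\;\overline{b^2}\big)+o(n^4).$$
The leading terms come from the trees with three edges: two stars, and three traversals of a path.

We have $\overline{a^3}\ge(\overline{a^2})^2\ge1$, and likewise for $b$. So $\sum s_j^3\ge NT(\nu^2+NT)-o(n^4)$. It follows that at least $cn$ eigenvalues satisfy $s_j^2\ge\nu^2+NT/2$, and hence $s_j\ge\nu+cn$.

Combine the corresponding left singular vectors of $W$ with independent standard normal coefficients. Combine the right singular vectors with the same coefficients, and normalize both results to unit vectors $x$ and $y$. Then
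$$(x'Wy)^2\ge(\nu+cn)/4 .$$
With positive probability over the coefficients, all entries of $x$ and $y$, and also $\|\Pi_1x\|$ and $\|\Pi_2y\|$, are at most $C\sqrt{\log n/n}$ in absolute value. Fix such a pair and set $\tilde B=(x'Wy)\,xy'/f(0)$.

Then $\|D'+B\|_\infty\le\tau$ and $\langle B,D'\rangle_w=o(n)$. By Lemma A.1 iii), the left side of (A.5) is $(x'Wy)^2/(2f(0))+o(n)$. This proves (A.5). ∎

### A.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** None of the events used below depends on $\pi$.

i) Fix a large constant $\Theta$ and put $u_1=1/2+\Theta h$. The pair $(\beta_0,L^\circ)$ is feasible and has zero penalty. Comparing with it and using Lemma A.1 ii) gives
$$\|D_\pi(u)\|_F\le C\Theta\sqrt n\qquad\text{for }u\in[1/2,u_1].$$
So Lemma 1 applies on this interval with $d=h$, and $|\bar D_\pi(u)|\le C\Theta h$ there.

Suppose first that $\sigma_{r+1}(\hat L_\pi(u_1))<\sigma_{r+1}(L^*)$. Since $q(u_1)\ge\Theta h/f(0)$, (3.2) gives $\hat\beta_\pi(u_1)-\beta_0\ge h$ when $\Theta$ is large.

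Otherwise the penalty of $L^*$ is at most that of $\hat L_\pi(u_1)$, which is finite. Lemma 3 then gives
$$G_\pi(1/2)-G_\pi(u_1)\ge\Gamma_{1/2}(L^*-L^\circ)-G(u_1)\ge cn-Cn/\Theta-o(n).$$
For large $\Theta$, (3.3) and (A.1) imply
$$\int_{1/2}^{u_1}-\bar D_\pi(u)\,du\ge ch^2/2 .$$
Choose $c'>0$ so small that the interval $[1/2,1/2+c'h]$ contributes at most $ch^2/4$. Then $-\bar D_\pi(u)\ge ch/(4\Theta)$ at some $u\in[1/2+c'h,u_1]$. By (3.1), the slope error there is at least a constant times $h$.

In both cases the level found satisfies $q(u)\ge c''h$ for a constant $c''>0$. At that level, (3.2) gives the bound for $\hat\beta_{[r]}$.

ii) For $\pi=0$ the gain of a minimizer is nonnegative, so Lemma A.1 gives $|\Delta|\le Ch$.

For the last claim, let $\Theta\to\infty$ and $|u-1/2|\ge\Theta h$, and fix $\delta\in(0,1)$. By Lemma 3 i) and (3.3), the integrals of $\bar D$ over $[u-\delta h,u]$ and $[u,u+\delta h]$ are $o(h^2)$. Because $q+\bar D$ is monotone and $q$ is Lipschitz,
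$$|\bar D(u)|\le C\delta h+o(h)/\delta .$$
Since $\delta$ is arbitrary, (3.1) completes the proof. ∎

**Proof of Theorem 2.** Choose $u$ with $q(u)=d/(2C_0^2)$. Since $\|\Sigma\|\le C_0^2\sqrt{NT}$, Proposition 1 gives
$$\|\hat L(u)-L^\circ\|_F\le\sqrt{NT}\,(d/2+Ch).$$
By Weyl's inequality, $\hat r(u)=r$ w.p.a.1.

The starting point has error at most $C\sqrt{NT}d$ in Frobenius norm, so its gain is at least $-CNTd^2$. The gain of the refit is no smaller. By Lemma A.1 ii), its error is also at most $C\sqrt{NT}d$. Since $\sigma_{r+1}(\check L(u))=0$, (3.2) gives
$$\check\beta(u)-\beta_0=\frac{m\,d}{2C_0^2(1+m^2)}+o(d).$$
The claim about the ratio follows from Proposition 1 and (4.1). ∎

### A.4 Proof of Theorem 3

Write $e=\Sigma\circ\epsilon$, $e^*=\|e\|_\infty$, $\mu=(NT)^{1/\kappa}$ and $d=\sqrt{\mu/(NT)}$. By independence and the tail condition,
$$\mathbb P\Big(e^*\le x\big(c_\epsilon\textstyle\sum\Sigma_{it}^\kappa\big)^{1/\kappa}\Big)\to\exp(-x^{-\kappa}).$$
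So $e^*$ is of exact order $\mu$ in probability, and it suffices to prove (4.2).

*Step 1: The large errors.* Choose $\delta\in(0,1/4)$ with $n^{1+2\delta}\le\mu$ for large $n$, and put $K=n^\delta$. Call a cell *large* if $|e_{it}|>K/2$ and *giant* if $|e_{it}|>\mu/K$. The following hold w.p.a.1.

(a) For every $J\le\log n$, each $J\times J$ submatrix has at most $C_1J$ large cells, where $C_1=4/\delta$. A cell is large with probability at most $1/K$, so the failure probability for a given $J$ is at most $n^{2J}2^{J^2}K^{-C_1J}\le n^{-J}$.

(b) No two giant cells share a row or column. The expected number of such pairs is $O(K^{2\kappa}/n)=o(1)$.

(c) In every row and column, the sum of $|e_{it}|$ over non-giant cells is at most $Cn+C(\mu/K)\log n$. This follows from Bernstein's inequality, since $\mathbb E|\epsilon_{it}|<\infty$.

*Step 2: The large fitted values.* For $L=xy'$, let $L^\flat$ be $L$ clipped at $\pm K$ and let $L^\sharp=L-L^\flat$. Let $D^\flat$ be the error of $(\beta,L^\flat)$, and put $c_u=u\wedge(1-u)$.

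Recall that $X\Delta$ is bounded. Moving from $L^\flat_{it}$ to $L_{it}$ therefore raises the loss by at least $c_u|L^\sharp_{it}|$ if the cell is not large. If the cell is large, the loss rises by at least $c_u|L^\sharp_{it}|-(|L^\sharp_{it}|\wedge|e_{it}|)$.

Order the rows by decreasing $|x_i|$ and the columns by decreasing $|y_t|$, and cut the matrix into $J\times J$ tiles. Consider a tile outside the first $J$ rows and the first $J$ columns. If it meets $\{|L|>z\}$, then its upper-left diagonal neighbor is contained in $\{|L|>z\}$. By (a), these tiles together contain at most $(C_1/J)\#\{|L|>z\}$ large cells with $|L|>z$. Integrating over $z>K$ bounds the sum of $|L^\sharp_{it}|$ over their large cells by $(C_1/J)\|L^\sharp\|_1$.

For the first $J$ rows and columns, use (b) and (c). We obtain, for $J\le\log n$,
$$\Gamma_u(D)\le\Gamma_u(D^\flat)-\Big(c_u-\frac{C_1}J\Big)\|L^\sharp\|_1+\sum_jz_j+o(\mu). \tag{A.6}$$
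Here $j$ runs over at most $2J$ giant cells, and $z_j=|L_{it}|\wedge|e_{it}|$ at the $j$-th one.

*Step 3: The clipped part.* For fixed $(u,\beta,L)$, let $H=-\mathbb E\Gamma_u(D^\flat)$, with the expectation now over both $\xi$ and $\epsilon$. The summands of $\Gamma_u(D^\flat)$ are bounded by $CK$. By (A.2), their variances add up to at most $CKH$.

Comparison with $L=0$ shows that w.p.a.1 every minimizer has $\|L\|_1\le n^3$. Apply Bernstein's inequality on a net of cardinality $\exp(Cn\log n)$ over this range. The deviation is at most $C\sqrt{KHn\log n}+CKn\log n$. Since $Kn\log n=o(\mu)$, we get uniformly
$$\Gamma_u(D^\flat)=-(1+o(1))H+o(\mu). \tag{A.7}$$

We have $H=\sum\mathbb E\phi_{it}(\Delta\xi_{it}+M_{it})$, with $M=L^\flat+(m\Delta-q(u))\Sigma$. Since $\Delta\xi_{it}$ is bounded, (A.2) gives $H\ge cNT\Delta^2$. When $\Delta=O(d)$, it also gives
$$H\ge(1-o(1))\frac{f_u}2\sum_{i,t}\Big(\Delta^2+\frac{M_{it}^2\wedge d}{\Sigma_{it}}\Big). \tag{A.8}$$
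To see this, expand $\phi_{it}$ where $|M_{it}|\le2\sqrt d$, and use its monotonicity on each half-line elsewhere.

A minimizer has nonnegative gain. Applying (A.6) with a large constant $J$, together with (A.7), shows that uniformly in $u$ it satisfies
$$H+\|L^\sharp\|_1=O_p(\mu),\qquad\Delta=O_p(d). \tag{A.9}$$

*Step 4: Two types of minimizer.* Now take $J=\lfloor\log n\rfloor$.

Type I has $\|L\|_\infty\le\mu/J^2$. Then $\sum z_j=o(\mu)$. By (A.6) and (A.7), both the gain and $H$ are $o_p(\mu)$. Hence $\Delta=o_p(d)$.

Type II has $\|L\|_\infty>\mu/J^2$. The row and the column through the largest entry of $L$ each have $\ell_1$ norm at most $Kn+\|L^\sharp\|_1=O_p(\mu)$. Because $L$ has rank one, the product of these two norms is $\|L\|_1\|L\|_\infty$. Thus $\|L\|_1=O_p(J^2\mu)$, and the fraction of cells with $|L_{it}|>d^{3/2}$ is $O_p(J^2\sqrt d)=o_p(1)$.

On the other cells, $M_{it}=(m\Delta-q(u))\Sigma_{it}+o(d)$. By (A.8) and (A.9), this forces $q(u)=O_p(d)$, and
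$$H\ge\frac{f(0)NT}2\big\{\Delta^2+(m\Delta-q(u))^2\big\}-o_p(\mu).$$
In particular, $c_u=1/2+o_p(1)$.

By (b), the giant cells in (A.6) form the diagonal of a submatrix. The Cauchy–Schwarz inequality on that submatrix gives $\|L^\sharp\|_1\ge(\sum\sqrt{z_j})^2-4J^2K$. Labeling the largest $z_j$ as $z_1$, we have
$$\sum_jz_j-\frac12\Big(\sum_j\sqrt{z_j}\Big)^2\le\frac12\sum_jz_j-\sum_{j>1}\sqrt{z_1z_j}\le\frac{z_1}2\le\frac{e^*}2 .$$
A Type II minimizer therefore has gain at most $\Upsilon_u(\Delta)+o_p(\mu)$, where
$$\Upsilon_u(\Delta)=\frac{e^*}2-\frac{f(0)NT}2\big\{\Delta^2+(m\Delta-q(u))^2\big\}.$$

*Step 5: Comparison.* The concave quadratic $\Upsilon_u$ is maximized at $\Delta_u=mq(u)/(1+m^2)$. Its maximum is
$$\Upsilon_u(\Delta_u)=\frac{f(0)NT}{2(1+m^2)}\big(q_*^2-q(u)^2\big),\qquad q_*=\sqrt{\frac{(1+m^2)\,e^*}{f(0)NT}} .$$
When $q(u)=O_p(d)$, this value is attained up to $o_p(\mu)$. Take $\Delta=\Delta_u$, let $L$ equal $e$ at the cell of $e^*$ and zero elsewhere, and apply (A.7) at $L=0$ to the remaining fit.

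Hence every Type II minimizer has $\Delta=\Delta_u+o_p(d)$. Since its gain is nonnegative, it also has $|q(u)|\le q_*+o_p(d)$. Conversely, fix $\eta\in(0,1)$. At levels with $|q(u)|\le(1-\eta)q_*$ the attainable gain is of exact order $\mu$, so w.p.a.1 every minimizer there is of Type II.

Type I minimizers have $\Delta=o_p(d)$. Letting $\eta\downarrow0$ gives
$$\sup_{u\in\mathcal U}|\tilde\beta(u)-\beta_0|=\frac{m\,q_*}{1+m^2}+o_p(d),$$
which is (4.2). ∎
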